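# How Much Gossip Does Coin Betting Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many gossip steps the decentralized coin-betting algorithm DECO-II/KT needs when its gossip matrix is fixed. The answer depends on the dimension of the decision space. In two or more dimensions, consider any symmetric gossip matrix with contraction factor $0<\rho<1$, and use $q(t)$ steps in round $t$. The worst-case network regret is sublinear if and only if
$$\sum_{t\le T}\frac{2^t\rho^{2q(t)}}{t^{5/2}\log(t+1)}=o(T).$$
Hence every constant schedule fails, and the critical slope of a linear schedule is $\log 2/(2\log(1/\rho))$. In one dimension, a constant schedule recovers the centralized regret bound without any loss, and the required constant is the mixing time up to a factor of ten. On two nodes we locate the scalar transition exactly: one step per round gives the centralized bound for $\rho\le\rho_*\approx0.3082$, and exponential regret for $\rho>\rho_*$.

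## I. Introduction

In decentralized online learning, each of $N$ nodes makes a prediction $x_{n,t}$ and then sees a subgradient of its own convex loss $\ell_{n,t}$. Network regret charges every prediction for the losses of all nodes:
$$r_t^{\rm net}(u)=\frac1{N^2}\sum_{n,m}\big(\ell_{m,t}(x_{n,t})-\ell_{m,t}(u)\big),\qquad R_T^{\rm net}(u)=\sum_{t=1}^Tr_t^{\rm net}(u).\tag{1}$$

DECO-II/KT runs a Krichevsky–Trofimov (KT) learner at each node and averages the learners' states by gossip. Ortega and Jafarkhani [1] proved sublinear network regret when the number of gossip steps grows linearly with time, and asked whether a constant number is enough. In [2], they obtained exponential regret on two nodes with one step and a matrix whose second eigenvalue is $9/10$. They extended this to $q$ steps by replacing the matrix with its $q$th root.

In that extension, the matrix is chosen after the number of steps. A user chooses in the opposite order. We therefore fix the matrix and ask exactly which schedules work. Our contributions are the following.

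1. **An exact test in two or more dimensions.** Theorem IV.1 characterizes all schedules with sublinear network regret, for every symmetric matrix with $0<\rho<1$. In particular, the linear communication in [1] is necessary for this algorithm, however well the matrix mixes.
2. **Constant schedules in one dimension.** Theorem V.1 shows that a number of steps of the order of the mixing time is necessary and sufficient. Thus, for a fixed matrix, the question in [1] has a positive answer precisely for scalar decisions.
3. **The critical two-node matrix.** Theorem V.2 gives the exact eigenvalue at which the scalar two-node system of [2] passes from the centralized bound to exponential regret.

*Organization.* Section II discusses earlier work, and Section III introduces the algorithm and a regret identity. Sections IV and V treat vector and scalar decisions, and Section VI concludes. The appendices contain the counterexample proofs and the elementary estimates.

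## II. Related Work

### A. Comparator-adaptive online learning

Orabona and Pál [3] derived comparator-adaptive learners from the KT estimator [4] and extended them radially to Hilbert spaces. We use their potential, its conjugate bound, and the classical representation of KT as a mixture of constant bets. Coordinatewise comparator-adaptive learning goes back to Streeter and McMahan [5].

Van der Hoeven, Hadiji, and van Erven [6] handle delayed gradients by adding correction terms to a mixture potential. Our scalar proofs share their strategy of absorbing errors separately for each learning rate. Here the algorithm is given, so we can use only the slack that KT already has.

### B. Decentralized online learning

On bounded domains, accelerated gossip gives nearly optimal dependence on the spectral gap with one exchange per round [7]. Those methods are tuned to the size of the domain.

The closest works are [1] and [2]. The analysis in [1] bounds disagreement separately from local regret, using the worst-case Lipschitz constant of the prediction map. It gives no necessary condition. From [2] we take the idea of placing a kink at a node's own prediction. That paper also gives a different algorithm, based on edge corrections, which achieves sublinear regret with one exchange per round and a graph-dependent factor. Our lower bounds do not apply to that algorithm.

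## III. Problem setup

Decisions lie in a real Hilbert space $\mathcal H$, and losses are convex and $1$-Lipschitz. Node $n$ observes $g_{n,t}\in\partial\ell_{n,t}(x_{n,t})$, and we call $c_{n,t}=-g_{n,t}$ its *coin*. A bar or $\operatorname{avg}$ denotes an average over the $N\ge2$ nodes. We write $L_t=\log(t+1)$, and $C$ denotes a positive constant that may change between occurrences.

The gossip matrix $M$ is symmetric and stochastic. With $J=N^{-1}\mathbf 1\mathbf 1^\top$, we assume that $\rho=\|M-J\|_2$ lies in $(0,1)$. The case $\rho=0$ is exact averaging.

**Definition III.1 (DECO-II/KT).** Fix an endowment $\varepsilon>0$ and integers $q(t)\ge1$. Let
$$F_t(s)=\varepsilon\,\frac{2^t\,\Gamma\!\left(\frac{t+1+s}2\right)\Gamma\!\left(\frac{t+1-s}2\right)}{\pi\,t!},\qquad h_t(S)=\frac St\,F_{t-1}(\|S\|).\tag{2}$$
Starting from $S_0=0$, the nodes predict and update by
$$x_{n,t}=h_t(S_{n,t-1}),\qquad S_t=M^{q(t)}(S_{t-1}+c_t).\tag{3}$$

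Note that $\|S_{n,t}\|\le t$ and $\bar S_t=\bar S_{t-1}+\bar c_t$.

Let $\mathcal R_T(u)$ be the supremum of $R_T^{\rm net}(u)$ over losses and valid subgradients. It is nondecreasing in $T$, since zero losses can be appended. The regret is *sublinear* if $\mathcal R_T(u)=o(T)$ for every $u$. It is *exponential* if $\mathcal R_T(0)\ge e^{T/C}$ for all large $T$. All our counterexamples are fixed before learning starts.

Our benchmark is the centralized KT bound [3, Corollary 5 and its proof],
$$B_T(u):=\varepsilon+\sup_{0\le s\le T}\big(s\|u\|-F_T(s)\big)\le\varepsilon+\|u\|\sqrt{T\log\!\left(1+\frac{24T^2\|u\|^2}{\varepsilon^2}\right)}.\tag{4}$$
The substitution $p=e^\theta/(2\cosh\theta)$ in the beta integral gives
$$F_t(s)=\int_{\mathbb R}\frac{e^{\theta s}}{\cosh^t\theta}\,d\mu(\theta),\qquad d\mu=\frac{\varepsilon\,d\theta}{\pi\cosh\theta}.\tag{5}$$
The following standard facts are checked in Appendix C.

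**Lemma III.1 (KT estimates).** For $t\ge1$, with absolute constants:

- (a) $F_t$ is even, log-convex, and increasing on $[0,t]$. The map $v\mapsto F_t(\sqrt v)$ is convex.
- (b) $F_t(s\pm1)=(1\pm s/t)F_{t-1}(s)$ for $|s|\le t-1$.
- (c) $F_t(t)\asymp\varepsilon2^t/\sqrt t$ and $F_t(1)\le\varepsilon$. Also $F_t(s)\le C\varepsilon e^{t/7}$ for $0\le s\le\min\{t,t/2+1\}$.
- (d) $0\le(\log F_t)'\le CL_t$ on $[0,t]$.
- (e) If $t\to\infty$ and $s/t\to\tanh\theta$ with $\theta>0$, then $F_t(s)$ grows exponentially. For fixed $i$ and $z$, $F_{t+i}(s+z)/F_t(s)\to e^{\theta z}/\cosh^i\theta$.

We compare the network with one learner that sees the mean coin. Its prediction is $x_t^\circ=h_t(\bar S_{t-1})$ and its potential is $\Phi_t=F_t(\|\bar S_t\|)$. Define the *slack* and the *excess* by
$$\sigma_t=\Phi_{t-1}+\langle\bar c_t,x_t^\circ\rangle-\Phi_t,\qquad E_t=r_t^{\rm net}(u)+\langle\bar c_t,x_t^\circ-u\rangle.$$
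Write $\bar S_{t-1}=\|\bar S_{t-1}\|\,\omega_t$ with $\|\omega_t\|=1$. Put $\xi_t=\langle\bar c_t,\omega_t\rangle$ and $\nu_t=\sqrt{1-\xi_t^2}$.

**Lemma III.2 (Slack and excess).** We have $\sigma_t\ge0$, with equality if $\bar c_t=\pm\omega_t$. Moreover,
$$R_T^{\rm net}(u)=\varepsilon+\langle\bar S_T,u\rangle-\Phi_T+\sum_{t\le T}(E_t-\sigma_t)\le B_T(u)+\sum_{t\le T}(E_t-\sigma_t),\tag{6}$$
$$E_t\le3\operatorname{avg}\|x_{n,t}-x_t^\circ\|.\tag{7}$$

*Proof.* With $s=\|\bar S_{t-1}\|$, we have $\|\bar S_t\|^2\le\frac{1+\xi_t}2(s+1)^2+\frac{1-\xi_t}2(s-1)^2$. Lemma III.1(a,b) gives $\Phi_t\le(1+\xi_ts/t)\Phi_{t-1}$, with equality if $\xi_t=\pm1$. This proves the claims about $\sigma_t$ and also shows $\Phi_t\le2\Phi_{t-1}$. Equation (6) follows by telescoping. For (7), average the inequality
$$\begin{aligned}\ell_m(x_n)-\ell_m(u)&\le\|x_n-x_m\|-\langle c_m,x_m-u\rangle\\&\le\|x_n-x^\circ\|+2\|x_m-x^\circ\|-\langle c_m,x^\circ-u\rangle.\qquad\blacksquare\end{aligned}$$

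For lower bounds, we use a vector form of the kink in [2]. Given coins and a unit vector $w$, set
$$\ell_{m,t}(x)=-\langle c_{m,t},x\rangle+\langle c_{m,t}+w,\,x-x_{m,t}\rangle_+.\tag{8}$$
This is a maximum of affine functions with slopes $-c_{m,t}$ and $w$. It is therefore convex and $1$-Lipschitz, and $-c_{m,t}$ is a subgradient at $x_{m,t}$. If $\langle c_{m,t}+w,x_{m,t}\rangle\ge0$ for every $m$, then all losses vanish at $u=0$, and
$$E_t=-\langle\bar c_t,\bar x_t-x_t^\circ\rangle+\frac1{N^2}\sum_{n,m}\langle c_{m,t}+w,\,x_{n,t}-x_{m,t}\rangle_+.\tag{9}$$

## IV. Why vector decisions need linear gossip

### A. The series test

Let $\delta_t=\rho^{q(t)}$ and
$$A_T=\sum_{t=1}^T\frac{2^t\delta_t^2}{t^{5/2}L_t}.$$

**Theorem IV.1 (Exact characterization of schedules).** Suppose $\dim\mathcal H\ge2$. For a constant $C$ depending only on $N$ and $\rho$, and every $T\ge1$,
$$\mathcal R_{2T+2}(0)\ge C^{-1}\varepsilon\,\big(A_T-A_{\lfloor T/2\rfloor}\big).\tag{10}$$
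If $A_T=O(T)$, then for a constant $C$ that may also depend on the schedule, and all $T$ and $u$,
$$\mathcal R_T(u)\le B_T(u)+C\varepsilon(1+A_T).\tag{11}$$
Consequently, the regret is sublinear if and only if $A_T=o(T)$.

The last assertion follows from the two bounds, because $A_T-A_{\lfloor T/2\rfloor}=o(T)$ implies $A_T=o(T)$ by dyadic summation. Substituting a linear schedule gives the following.

**Corollary IV.1 (Critical slope).** Suppose $\dim\mathcal H\ge2$, and let
$$\alpha_*=\frac{\log2}{2\log(1/\rho)}.$$
If $q(t)\ge\alpha_*t$, then $\mathcal R_T(u)\le B_T(u)+C\varepsilon$. If $\limsup q(t)/t<\alpha_*$, the regret is exponential.

### B. A transverse counterexample

**Counterexample 1 (Transverse kink loss).** Identify a plane in $\mathcal H$ with $\mathbb R^2$. Let $v$ be an eigenvector of $M$ with eigenvalue $\lambda=\pm\rho$, normalized by $\max_n|v_n|=1$. Its mean is zero. For a small $\gamma>0$, set $\eta_t=\gamma\delta_t/(tL_t)$ when $T/2<t\le T$, and $\eta_t=0$ otherwise.

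In rounds $t\le T+1$, use (8) with $w=(0,1)$ and
$$c_{n,t}=\Big(\sqrt{1-\eta_t^2},\ \pm\eta_tv_n\Big).$$
The states have the form $S_{n,t}=(s_t,z_tv_n)$, and the sign is chosen to agree with that of $z_{t-1}$. In the next $T+1$ rounds, use linear losses with the common coin $(-1,0)$.

Tilting the coins by $\eta$ changes their mean only to second order, so it creates slack of order $\Phi_tL_t\eta^2$. The predictions separate to first order, by about $\Phi_t\delta_t\eta/t$. For a small enough tilt the second quantity is larger, and the best tilt produces the summand of $A_T$. The final rounds remove the term $-\Phi_T$ from (6) without creating slack. Appendix A proves (10) in this way.

### C. The matching upper bound

Put $U_t=\varepsilon2^t/(\sqrt t\,L_t)$.

**Lemma IV.1 (Slack controls tilting).** With an absolute constant $C$,
$$\nu_t^2\Phi_t\le C\big(\sigma_t+\varepsilon e^{t/7}\big),\qquad \nu_t\Phi_t\le C\big(\sqrt{\sigma_tU_t}+\varepsilon e^{t/7}\big).\tag{12}$$

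*Proof.* Let $s=\|\bar S_{t-1}\|$. By Lemma III.1(c), we may assume that $t$ is large and $s\ge t/2$. Put $\theta=\operatorname{atanh}(s/t)$ and $\xi'=\xi_t+\nu_t^2/s\in[-1,1]$. Since $\|\bar S_t\|^2\le(s+\xi_t)^2+\nu_t^2$, we have $\|\bar S_t\|\le s+\xi'$. Log-convexity between $s-1$ and $s+1$ gives $\Phi_t\le\Phi_{t-1}e^{\theta\xi'}/\cosh\theta$. Using $x-1\ge\log x$, we obtain
$$\frac{\sigma_t}{\Phi_t}\ge\big[\log(\cosh\theta+\xi_t\sinh\theta)-\theta\xi_t\big]-\frac{\theta\nu_t^2}s.$$
The bracket is concave in $\xi_t$, vanishes at $\pm1$, and equals $\log\cosh\theta$ at zero. Hence it is at least $(1-|\xi_t|)\log\cosh\theta\ge\frac12\nu_t^2\log\cosh\theta$. Since $\theta\ge\operatorname{atanh}(1/2)$ and $s$ is large,
$$\sigma_t\ge C^{-1}\theta\nu_t^2\Phi_t.$$
This gives the first bound.

For the second, it remains to show $\Phi_t/\theta\le CU_t$. If $s\ge t-3$, then $\theta\ge L_t/C$ and $\Phi_t\le F_t(t)$. Otherwise, Lemma III.1(b) gives $\Phi_t\le2F_{t-1}(t-3)=2F_{t-1}(t-1)/(2t-3)$. Lemma III.1(c) finishes both cases. $\blacksquare$

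*Proof of (11).* The hypothesis implies $\delta_t\le Ct^22^{-t/2}$. Fix $t\ge3$ and write $S_{n,t}=\bar S_t+\Delta_n+\Delta_n'$, where
$$\Delta=(M^{q(t)}-J)c_t,\qquad\Delta'=(M^{q(t)}-J)S_{t-1}.$$
The matrix $M^{q(t)}-J$ has norm $\delta_t$ and annihilates constant vectors. The coins satisfy $\operatorname{avg}\|c_{n,t}-\bar c_t\|^2\le\nu_t^2$. The numbers $\langle c_{n,t},\omega_t\rangle$ have average distance $1-|\xi_t|\le\nu_t^2$ from one of the constants $\pm1$. These observations, applied also to the preceding round, give
$$\|\Delta_n\|\le C\delta_t\nu_t,\qquad|\langle\Delta_n,\omega_t\rangle|\le C\delta_t\nu_t^2,\qquad\|\Delta_n'\|\le C\delta_t\delta_{t-1}(\nu_{t-1}+t\delta_{t-2}).$$
In particular, $L_t\|S_{n,t}-\bar S_t\|$ is bounded. By (2) and Lemma III.1(d),
$$\|x_{n,t+1}-x_{t+1}^\circ\|\le\Phi_t\left(\frac{\|S_{n,t}-\bar S_t\|}t+CL_t\,\Big|\|S_{n,t}\|-\|\bar S_t\|\Big|\right).$$

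The component of $\bar S_t$ orthogonal to $\omega_t$ has norm at most $\nu_t$. If $\|\bar S_t\|\ge1$, it follows that
$$\Big|\|\bar S_t+\Delta_n\|-\|\bar S_t\|\Big|\le2|\langle\Delta_n,\bar S_t\rangle|+\|\Delta_n\|^2\le Ct\delta_t\nu_t^2.$$
If $\|\bar S_t\|<1$, the left side is at most $C\delta_t$, and $\Phi_t\le\varepsilon$. In both cases, (7) and $\Phi_t\le2\Phi_{t-1}\le\varepsilon2^t$ yield
$$E_{t+1}\le C\frac{\delta_t}t\nu_t\Phi_t+Ct^2\delta_t\Big(\nu_t^2\Phi_t+\delta_{t-1}\nu_{t-1}\Phi_{t-1}+\varepsilon2^t\delta_{t-1}\delta_{t-2}+\varepsilon\Big).$$

Apply (12) and the arithmetic–geometric mean inequality. For large $t$, the first three terms are at most
$$\frac{\sigma_t}3+C\frac{\delta_t^2U_t}{t^2},\qquad\frac{\sigma_t}3,\qquad\frac{\sigma_{t-1}}3+Ct^4\delta_t^2\delta_{t-1}^2U_{t-1},$$
respectively, up to errors $C\varepsilon t^2\delta_te^{t/7}$. Since $\frac12\log2-\frac17>\frac1{10}$, we conclude that
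$$E_{t+1}\le\tfrac23\sigma_t+\tfrac13\sigma_{t-1}+C\varepsilon(A_t-A_{t-1})+C\varepsilon e^{-t/10}.$$
By (7), the finitely many early rounds have total excess at most $C\varepsilon$. Summing and using (6) proves (11). $\blacksquare$

## V. Constant gossip for scalar decisions

Scalar coins cannot be tilted. If their mean is near $\pm1$, they can disagree only by moving the mean inward at first order. The resulting slack can pay for the disagreement.

Throughout this section, $\mathcal H=\mathbb R$, $q(t)=q$, and $P=M^q$. For $\theta\in\mathbb R$, define
$$b=\tanh\theta,\qquad W_t=\frac{e^{\theta\bar S_t}}{\cosh^t\theta},\qquad y_{n,t}=\theta(S_{n,t}-\bar S_t).$$
Since $h_t(s)=\frac12(F_t(s+1)-F_t(s-1))$, equation (5) gives
$$\begin{gathered}x_{n,t}=\int bW_{t-1}e^{y_{n,t-1}}\,d\mu,\qquad x_t^\circ=\int bW_{t-1}\,d\mu,\\ \sigma_t=\int\big[(1+b\bar c_t)W_{t-1}-W_t\big]\,d\mu.\end{gathered}\tag{13}$$
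We compare excess and slack for each $\theta$ separately. Negating $\theta$ and all coins preserves $W_t$, $y_t$, $|b|$, and $b\bar c_t$, so it suffices to treat $\theta>0$. Put
$$\beta=1+b,\qquad a_t=\theta(1-\bar c_t),\qquad\kappa=\frac{1-e^{-2\theta}}{2\theta},\qquad\Sigma(a)=e^a-1-\kappa ae^a.$$
Then $W_t=\beta e^{-a_t}W_{t-1}$, and the integrand of $\sigma_t$ equals $W_t\Sigma(a_t)$.

### A. The mixing time

Let $D_N(x)=N^{-2}\sum_{n,m}|x_n-x_m|$ be the disagreement measure of [2], and let $e_j$ be the $j$th coordinate vector.

**Proposition V.1 (One perturbed coin).** The regret is exponential if, for some node $j$ and some $\theta>0$,
$$\sum_{k\ge1}\beta^{k-1}N D_N(P^ke_j)>\frac{1-\kappa}b.\tag{14}$$

The construction, given in Appendix A, has unequal coins in only one round.

Define $d(q)=\max_j\frac12\sum_n|(M^q)_{nj}-1/N|$ and $t_{\rm mix}(\delta)=\min\{q\ge1:d(q)\le\delta\}$.

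**Theorem V.1 (Mixing time is necessary and sufficient).** If $d(q)\le1/28$, then $\mathcal R_T(u)\le B_T(u)$ for all $T$ and $u$. If $d(q)\ge3/8$, the regret is exponential. Thus the least constant schedule $q_*$ with sublinear regret satisfies
$$t_{\rm mix}(3/8)\le q_*\le t_{\rm mix}(1/28)\le10\,t_{\rm mix}(3/8).$$

*Proof.* The quantity $2d(q)$ is the $\ell_1$ operator norm of $P-J$, so $2d(kq)\le(2d(q))^k$. This gives the last inequality. By Jensen's inequality, $\max_jND_N(Pe_j)\ge2d(q)$. At $\theta=1$, the right side of (14) is $(1+e^{-2})/(2\tanh1)<3/4$. This proves the exponential lower bound.

For the upper bound, write $a=2p\theta$ with $p\in[0,1]$. The function $a/(1-e^{-a})$ is convex, with values $1$ at $0$ and $1/\kappa$ at $2\theta$. Also $\kappa=b/(\theta\beta)\le1/\beta$, so $1-\kappa\ge b/2$. Therefore,
$$\Sigma(a)=(e^a-1)\left(1-\frac{\kappa a}{1-e^{-a}}\right)\ge\frac b2(1-p)(e^a-1).\tag{15}$$

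Decompose $y_t=\sum_{i\le t}y^{(t,i)}$, where $y^{(t,i)}=\theta(P^{t-i+1}-J)c_i$. Each $y^{(t,i)}$ has mean zero and entries at most $a_i$. Entrywise,
$$e^{y_t}-1=\sum_{i\le t}\big(e^{y^{(t,i)}}-1\big)\exp\Big(\sum_{i<j\le t}y^{(t,j)}\Big).$$
Since $W_t\exp(\sum_{i<j\le t}a_j)=\beta^{t-i}W_i$, this implies
$$W_t\,|e^{y_t}-1|\le\sum_{i\le t}2^{t-i}W_i\,\big|e^{y^{(t,i)}}-1\big|.\tag{16}$$

Fix one term, with $y=y^{(t,i)}$, $a=a_i$, and $k=t-i+1$. Subtracting $\mathbf 1$ or $-\mathbf 1$ from $c_i$ gives
$$\operatorname{avg}|y|\le4\theta\,d(kq)\min\{p,1-p\}\le4d(kq)\,a(1-p).$$
If $a=0$, then $y=0$. Otherwise, we use $\operatorname{avg}e^y\ge1$, $y\le a$, and (15) to get
$$b\operatorname{avg}|e^y-1|\le2b\operatorname{avg}(e^y-1)_+\le b\,\frac{e^a-1}a\operatorname{avg}|y|\le8d(kq)\Sigma(a).$$
Insert this into (16), sum over time, and integrate over $\theta$. When $d(q)\le1/28$, we have $\sum_k2^{k-1}d(kq)\le d(q)/(1-4d(q))\le1/24$. Hence
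$$3\sum_{t\le T}\operatorname{avg}|x_{n,t}-x_t^\circ|\le\sum_{t\le T}\sigma_t.\tag{17}$$
Equations (6) and (7) finish the proof. $\blacksquare$

**Corollary V.1 (Coordinatewise learning).** For decisions in $\mathbb R^D$, run scalar DECO-II/KT on each coordinate with $d(q)\le1/28$. Then $R_T^{\rm net}(u)\le\sum_{i=1}^DB_T(u_i)$.

*Proof.* The proof of (7) holds for any reference point $x_t^\circ$. Take the vector of scalar reference predictions and bound the Euclidean norm by the $\ell_1$ norm. Then apply (17) and the telescoping in (6) to each coordinate. $\blacksquare$

The linear requirement in Section IV is therefore caused by the radial prediction map.

### B. The exact threshold on two nodes

Define
$$\frac1{\rho_*}=\sup_{\theta>0}\left(1+\tanh\theta+\frac{2\theta\tanh\theta}{2\theta-1+e^{-2\theta}}\right).\tag{18}$$
Numerically, $\rho_*\approx0.3082$. The only numerical fact about $\rho_*$ that we use is $\rho_*<0.3083$. It holds because the expression in (18) exceeds $3.244$ at $e^{2\theta}=40$.

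**Theorem V.2 (Critical two-node matrix).** Let $N=2$. If $\rho^q\le\rho_*$, then $\mathcal R_T(u)\le B_T(u)$ for all $T$ and $u$. If $\rho^q>\rho_*$, the regret is exponential.

The proof uses a function $V$ that bounds the future cost of the present disagreement. We construct it in Appendix B. Let $H(y,\bar c)=\sinh y-\bar c(\cosh y-1)$.

**Lemma V.1 (Cost of disagreement).** Let $\rho\le\rho_*$, $\theta>0$, and $Y=\theta\rho/(1-\rho)$. There is an increasing function $V$ on $[0,Y]$ with $V(0)=0$ and the following property. For $y\in[0,Y]$ and $\bar c\in[-1,1]$, with $a=\theta(1-\bar c)$ and $\hat a=\theta(1-|\bar c|)$,
$$H(y,\bar c)+\beta e^{-a}\big[V(\rho y+\rho\hat a)-V(\rho\hat a)\big]\le V(y),\tag{19}$$
$$bV(\rho\hat a)\le\Sigma(a).\tag{20}$$

*Proof of Theorem V.2.* Replacing $M$ by $M^q$, assume $q=1$. Here $ND_N(M^ke_j)=\rho^k$, so (14) is equivalent to $1/\rho<\beta+b/(1-\kappa)$. The right side is the expression in (18), which proves the lower bound.

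For the upper bound, we first sharpen (7). Fix a round and label the nodes so that $x_1\le x_2$. The function $\tilde\ell_m(x)=\ell_m(x)+c_mx$ is convex, $2$-Lipschitz, and minimized at $x_m$. If $u'$ is the projection of $u$ onto $[x_1,x_2]$, then $\tilde\ell_m(x_m)\le\tilde\ell_m(u')\le\tilde\ell_m(u)$. Consequently,
$$r^{\rm net}(u)+\bar c(\bar x-u)\le\tfrac14\big[\tilde\ell_1(x_2)-\tilde\ell_1(u')+\tilde\ell_2(x_1)-\tilde\ell_2(u')\big]\le\tfrac12(x_2-x_1).$$
This shows that
$$E_t\le\tfrac12|x_{1,t}-x_{2,t}|-\bar c_t(\bar x_t-x_t^\circ).$$

Now write $y_t=|y_{1,t}|=|y_{2,t}|$. By (13), the contribution of a given $\theta>0$ to this bound is at most $bW_{t-1}H(y_{t-1},\bar c_t)$. Since $|c_{1,t}-c_{2,t}|/2\le1-|\bar c_t|$, induction gives $y_t\le\rho(y_{t-1}+\hat a_t)\le Y$. Multiplying (19) by $bW_{t-1}$ and using (20) yields
$$bW_{t-1}H(y_{t-1},\bar c_t)-W_t\Sigma(a_t)\le bW_{t-1}V(y_{t-1})-bW_tV(y_t).$$
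The right side sums to a nonpositive number, because $y_0=0$. Integrating gives $\sum_{t\le T}(E_t-\sigma_t)\le0$, and (6) applies. $\blacksquare$

## VI. Conclusion

For a fixed symmetric gossip matrix, radial DECO-II/KT needs a linear schedule in every dimension above one, and Theorem IV.1 identifies exactly which schedules suffice. Scalar and coordinatewise learners need only a constant schedule.

These results concern the KT potential, whose slack vanishes on unit coins aligned with the state. They do not give lower bounds for potentials that keep additional slack. For scalar decisions on three or more nodes, we determine the required number of steps only up to a factor of ten. We do not know whether condition (14) is exact for every symmetric matrix.

## Appendix A. Counterexample proofs

### A. The transverse construction

*Proof of (10).* Use Counterexample 1. Constants depend only on $N$ and $\rho$, and $\gamma$ is chosen small in terms of them. For $1\le t\le T+1$, we have $z_t=\lambda^{q(t)}(z_{t-1}\pm\eta_t)$, so $|z_t|=\delta_t(|z_{t-1}|+\eta_t)$. Since $\delta_t\le\rho$,
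$$\delta_t\eta_t\le|z_t|\le\frac{C\gamma}{TL_T},\qquad0\le t-s_t\le\sum_i\eta_i^2\le\frac1{2T}.$$
Lemma III.1(c,d) then gives $\Phi_t\ge C^{-1}\varepsilon2^t/\sqrt t$.

*Excess.* In round one all predictions vanish, so $E_1=0$. For $1\le t\le T$, put $f=\Phi_t/(t+1)$. Since $0\le\|S_{n,t}\|-s_t\le z_t^2/t$, Lemma III.1(d) gives
$$\|x_{n,t+1}-f\,(s_t,z_tv_n)\|\le CfL_tz_t^2\le C\gamma f|z_t|.$$
As $\bar v=0$, we also have $\|\bar x_{t+1}-x_{t+1}^\circ\|\le C\gamma f|z_t|$. Formula (9) applies because
$$\langle c_{m,t+1}+w,S_{m,t}\rangle\ge s_t\sqrt{1-\eta_{t+1}^2}-2|z_t|\ge0.$$
Some pair of nodes satisfies $z_t(v_n-v_m)\ge|z_t|$, and its summand in (9) is at least $(1-C\gamma)f|z_t|$. Hence
$$E_{t+1}\ge\frac{f|z_t|}{2N^2}\ge\frac{\Phi_t\delta_t\eta_t}{4N^2t}.$$

*Slack.* For $t\le T+1$, Lemma III.1(b,d) gives
$$\sigma_t\le F_t(s_{t-1}+1)-F_t(s_t)\le CL_t\eta_t^2\Phi_t.$$
Substituting $\eta_t$ and fixing a small $\gamma$, we obtain
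$$\sum_{t\le T+1}(E_t-\sigma_t)\ge\left(\frac\gamma{4N^2}-C\gamma^2\right)\sum_{T/2<t\le T}\frac{\Phi_t\delta_t^2}{t^2L_t}\ge C^{-1}\varepsilon\big(A_T-A_{\lfloor T/2\rfloor}\big).$$

*Final rounds.* For $T+2\le t\le2T+2$, all states before round $t$ have the same first coordinate $s_{t-1}\ge1/2$. Thus $\sigma_t=0$. Since $\|S_{n,t-1}\|\ge s_{t-1}$, the first coordinate of $x_{n,t}$ is at least that of $x_t^\circ$, so $E_t\ge0$. At the end, $|s_{2T+2}|\le1/2$, and so $\Phi_{2T+2}\le\varepsilon$. The identity in (6) now gives (10). $\blacksquare$

### B. One perturbed coin

*Proof of Proposition V.1.* Choose $K$ so that the first $K$ terms of (14) already exceed its right side. Fix a small $\eta\in(0,1)$, take $u=0$, and use four phases.

1. For $t$ rounds, use linear losses with common coins $\pm1$, reaching a state $s$ with $s/t\to b$.
2. For one round, use linear losses with coin vector $\mathbf 1-\eta e_j$.
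3. For $K$ rounds, use the common coin $1$ and the loss (8) with $w=1$.
4. Use linear losses with the common coin $-1$ until the mean state lies in $[0,1)$.

Phases 1 and 2 have no excess, and only Phase 2 has slack. For large $t$, the predictions in Phase 3 are positive, so (9) gives the excess $D_N(x)-(\bar x-x^\circ)$.

Put $a=\theta\eta/N$ and $y^{(k)}=-\theta\eta(P^k-J)e_j$. By Lemma III.1(e), the total excess minus slack in Phases 1–3, divided by $F_t(s)$, converges to
$$\beta e^{-a}\left(b\sum_{k=1}^K\beta^{k-1}\Big[D_N\big(e^{y^{(k)}}\big)-\operatorname{avg}\big(e^{y^{(k)}}-1\big)\Big]-\Sigma(a)\right).$$
Each $y^{(k)}$ has mean zero. As $\eta\to0$, the expression in parentheses is therefore
$$a\left(b\sum_{k=1}^K\beta^{k-1}ND_N(P^ke_j)-(1-\kappa)\right)+O(\eta^2).$$
Fix $\eta$ small enough to make it positive.

Every state is within $\eta$ of the mean, so the states used for predictions in Phase 4 are nonnegative. The prediction maps are convex there, and Jensen's inequality gives excess $\bar x-x^\circ\ge0$. The final potential is at most $\varepsilon$. By (6), the regret after at most $2(t+K+1)$ rounds is at least $F_t(s)/C$, which grows exponentially. $\blacksquare$

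## Appendix B. The two-node inequalities

*Proof of Lemma V.1.* Put $\Lambda=1/(1-\beta\rho)$ and $Q(y)=e^y-1-y$. Then
$$1+\beta\rho\Lambda=\Lambda,\qquad b\rho\Lambda\le1-\kappa,\qquad Q(\rho y)\le\rho^2Q(y)\le Q(y)/10.$$
The middle inequality follows from $\rho\le\rho_*$. Define
$$V(y)=\begin{cases}\Lambda y+\frac54Q(y),&\theta\ge8/5,\\[2pt]\Lambda y-\frac38y^2,&\theta<8/5.\end{cases}$$
In the second case $Y<3/4$, so $V$ is increasing on $[0,Y]$ in both cases.

*Inequality (19) for $\theta\ge8/5$.* With $z=\rho\hat a$, we have
$$Q(\rho y+z)-Q(z)=e^zQ(\rho y)+(e^z-1)\rho y.$$
Since $e^z-1\le\rho(e^a-1)$ and $\frac54\rho\le\Lambda$, the bracket in (19) is at most $e^aV(\rho y)$. Also $H\le y+Q(y)$. The left side of (19) is therefore at most
$$y+Q(y)+\beta\rho\Lambda y+\tfrac14Q(y)=V(y).$$

*Inequality (19) for $\theta<8/5$.* By concavity, the bracket is at most $V(\rho y)\le\rho\Lambda y$. The expression $H(y,\bar c)+\beta e^{-\theta(1-\bar c)}\rho\Lambda y$ is convex in $\bar c$, so we check $\bar c=\pm1$.

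At $\bar c=1$, use $H=1-e^{-y}\le y-\frac38y^2$, which holds for $y\le3/4$. At $\bar c=-1$, we have $\beta e^{-2\theta}=\beta-2b$, and the expression equals
$$V(y)+Q(y)+\tfrac38y^2-2b\rho\Lambda y.$$
Here $Q(y)\le\frac23y^2$ and $y\le\theta\rho\Lambda$. It suffices that $\frac{25}{24}\theta\le2\tanh\theta$. This holds at $\theta=8/5$, and hence on $[0,8/5]$ by concavity.

*Reduction of (20) to endpoints.* For $p\le1/2$,
$$\Sigma(2(1-p)\theta)-\Sigma(2p\theta)=2p\sinh(2(1-p)\theta)-2(1-p)\sinh(2p\theta)\ge0,$$
because $\sinh x/x$ is increasing. Thus $\Sigma(a)\ge\Sigma(\hat a)$, and we may assume $a=\hat a\in[0,\theta]$. It suffices to prove $\psi(a)\ge b\rho\Lambda$, where
$$\psi(a)=\begin{cases}\big(\Sigma(a)-\frac18Q(a)\big)/a,&\theta\ge8/5,\\[2pt]\Sigma(a)/a+\frac38b\rho^2a,&\theta<8/5.\end{cases}$$
We have the expansions
$$\frac{\Sigma(a)}a=\sum_{j\ge0}\frac{1-(j+1)\kappa}{(j+1)!}a^j,\qquad\frac{Q(a)}a=\sum_{j\ge1}\frac{a^j}{(j+1)!}.$$
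In either case there is an index $m\ge1$ such that the coefficients of $\psi$ are nonnegative for $1\le j<m$ and negative for $j\ge m$. Then $\psi'(a)/a^{m-1}$ is nonincreasing, so the minimum of $\psi$ on $[0,\theta]$ is at an endpoint. Since $\psi(0)=1-\kappa\ge b\rho\Lambda$, only $a=\theta$ remains. There $\Sigma(\theta)=\cosh\theta-1$.

*The endpoint for $\theta\ge8/5$.* In this range $(e^\theta-1)/\theta>7/3$, so
$$\theta\big(\psi(\theta)-\psi(0)\big)=\tfrac38(e^\theta-1)-\tfrac78\theta+\tfrac12\big(e^{-\theta}-e^{-2\theta}\big)\ge0.$$

*The endpoint for $\theta<8/5$.* The series of $\sinh$ and the bound $\tanh x\le x-x^3/3+2x^5/15$ give
$$\frac{\psi(\theta)}b=\frac{\sinh\theta-\tanh(\theta/2)}\theta+\frac38\rho^2\theta\ge\frac12+\frac5{24}\theta^2+\frac38\rho^2\theta.$$
On the other hand,
$$\frac{d}{d\theta}(\rho\Lambda)=\frac{\rho^2(1-b^2)}{(1-\rho-\rho b)^2}\le\frac{\rho^2}{1-2\rho},$$
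because $(1-\rho-\rho b)^2-(1-2\rho)(1-b^2)=(\rho-(1-\rho)b)^2$. Using $\rho<0.3083$, we obtain
$$\rho\Lambda-\frac38\rho^2\theta\le\frac\rho{1-\rho}+\rho^2\left(\frac1{1-2\rho}-\frac38\right)\theta\le0.4458+0.2123\,\theta.$$
Finally, $\frac5{24}\theta^2-0.2123\,\theta+0.0542>0$ for all $\theta$, since $0.2123^2<0.0451<\frac56\cdot0.0542$. Hence $\psi(\theta)\ge b\rho\Lambda$. $\blacksquare$

## Appendix C. KT estimates

*Proof of Lemma III.1.* Part (a) follows from (5), the symmetry of $\mu$, Hölder's inequality, and the convexity of $v\mapsto\cosh(\theta\sqrt v)$. Part (b) is the identity $\Gamma(x+1)=x\Gamma(x)$.

For (c), part (b) gives $F_t(t)=\varepsilon2^{-t}\binom{2t}t$ and $F_t(1)=F_{t-1}(0)\le\varepsilon$. Maximizing the integrand in (5) gives $F_t(s)\le\varepsilon e^{tI(s/t)}$, where
$$I(x)=\frac{1+x}2\log(1+x)+\frac{1-x}2\log(1-x)$$
and $I(1/2)<1/7$.

For (d), log-convexity shows that $(\log F_t)'$ is largest at $s=t$. There it equals
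$$\frac12\left(\frac{\Gamma'}\Gamma\Big(t+\frac12\Big)-\frac{\Gamma'}\Gamma\Big(\frac12\Big)\right)=\sum_{i=0}^{t-1}\frac1{2i+1}\le CL_t.$$

For (e), Stirling's formula gives $\log F_t(s)=tI(b)+o(t)$ with $b=\tanh\theta$. The relation $\Gamma(x+a)/\Gamma(x)\sim x^a$ shows that the ratio tends to $(1+b)^{(i+z)/2}(1-b)^{(i-z)/2}=e^{\theta z}/\cosh^i\theta$. $\blacksquare$
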